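# More Search Need Never Hurt: Monotone Procedure-Performance Curves at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidate prompts or programs are compared on a fixed development set, a larger search budget can lower the fresh-data performance of the deployed artifact. We show that this is avoidable. We construct STAIR, a linear-time selection rule for random search whose expected fresh-data performance is nondecreasing in the number $B$ of candidates. This holds exactly, for every development size $n$, every distribution of candidates and items, and any dependence that shared items induce among bounded scores. Over budgets $B\le B_{\max}$, its regret against the best sampled candidate is $O(\sqrt{\log B_{\max}/n})$, which is minimax optimal among all rules, monotone or not. Without a known maximum budget, the regret at every $B$ is within a factor $O(\log\log B)$ of optimal. We also prove that item-level scores are indispensable. A selector that sees only average scores, and is never worse than doing no search, cannot outperform a comparison of two candidates on one item. In particular, argmax and softmax at every temperature can be harmful.

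## 1 Introduction

LLM systems are commonly tuned by sampling instructions, demonstrations or programs, scoring them on development items, and deploying one. Zhang et al. [1] argue that the object to evaluate is the *procedure-performance curve* $\theta(B)$, the expected fresh-data score of the artifact returned at budget $B$. Their SIREN protocol converts average development scores into deployment weights and gives confidence bands conditional on a frozen shortlist. It addresses the optimism of the reported score.

The winner's curse also affects what is deployed. A larger search contains more candidates that look good by chance, and these can displace better ones. The curve $\theta$ can then decrease, even below $\theta(1)$, the value of doing no search. This is known as overtuning [2, 3]. A large reanalysis of hyperparameter searches found that about 10% of the runs examined ended worse than their first configuration [4]. Accurate reporting can reveal such a loss, but does not prevent it.

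We ask whether some selection rule makes every additional candidate harmless in every environment, while selecting as accurately as argmax. Either requirement alone is easy. The obvious attempts to meet both fail. Giving each candidate its own items leaves only $n/B$ items per candidate. Ignoring new candidates until the budget doubles incurs constant regret when good candidates are rare. Smoothing or thresholding the average scores is ruled out by Theorem 2. Existing monotonicity results for best-of-$N$ concern regret bounds, particular noise models, or instance-dependent rules [5–8]. Monotone learning [9, 10] concerns additional data, whereas our development set stays fixed.

We answer the question with STAIR: **S**election by **T**ree **A**veraging and **I**tem-wise **R**eweighting. It merges mixtures of candidates along a binary tree and reweights them one item at a time. Between powers of two, it compares two overlapping trees through a randomized duel whose expected gain is exactly a squared Hilbert-space distance.

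**Key contributions.**

- We give a selection rule whose procedure-performance curve is nondecreasing at every budget in every environment.
- We prove that it attains the minimax regret over any given budget range. To our knowledge, no earlier distribution-free monotone rule had regret even polylogarithmic in $B$.
- We characterize the selectors based on average scores that are never harmful. After symmetrization they are affine, and their worst-case regret tends to one as $B$ grows, however large $n$ is.
- We obtain from a single search a lower confidence bound on the unconditional target $\theta(B)$ that extends to budgets that were never run.

## 2 Problem formulation

An *environment* consists of an artifact distribution $Q$, an item distribution $P$, and a score $Z(w,a,\xi)\in[0,1]$, where $\xi$ is execution randomness. Candidates $A_1,A_2,\dots$ are i.i.d. from $Q$. Development items $W_1,\dots,W_n$ are i.i.d. from $P$, and the $\xi_{ki}$ are i.i.d. These three families are independent. Write

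$$
Z_{ki}=Z(W_i,A_k,\xi_{ki}),\qquad \mu_k=\mathbb E[Z_{ki}\mid A_k].
$$

Any randomness shared by candidates on an item is part of that item. A candidate may itself be an independent restart of an adaptive tuner that uses a separate training pool. In that case we condition on the pool.

At budget $B$, a *selection rule* observes the table $(Z_{ki})_{k\le B,\,i\le n}$ and returns a possibly random index $\widehat k$. Define

$$
\theta(B)=\mathbb E\,\mu_{\widehat k},\qquad \theta^\star(B)=\mathbb E\max_{k\le B}\mu_k .
$$

The expectation includes the candidates, the development sample and the rule's randomness. The rule is *monotone* if $\theta(B+1)\ge\theta(B)$ for all $B$ in every environment. Its *regret* is $\theta^\star(B)-\theta(B)$.

A *score-only selector* is a measurable map $g:[0,1]^B\to\Delta^B$, which may depend on $n$ and $B$. It deploys candidate $k$ with probability $g_k(\widehat S)$, where $\widehat S_k=n^{-1}\sum_iZ_{ki}$. This class contains argmax, whose regret is at most $\sqrt{\log B/(2n)}$ by the standard maximal inequality. It also covers the deployment rules of [1], since averaging over repeated splits gives the same curve as using one scoring subset.

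## 3 STAIR

### 3.1 Protocol

A *schedule* is a sequence $m_1\ge m_2\ge\dots\ge0$ of multiples of three with $\sum_\ell m_\ell\le n$. Divide the development items into disjoint blocks of these sizes. When $m_\ell>0$, set

$$
\eta_\ell=\frac1{10\sqrt{m_\ell}},\qquad \beta_\ell=\eta_\ell m_\ell,\qquad \rho_\ell=\frac{24}{\beta_\ell}.
$$

For a probability vector $q$ on candidates, write $q(f)=\sum_kq_kf_k$, and write $q(H)$ for the mass of a set $H$. We call $q(\mu)$ the *value* of $q$.

A *node of level $\ell$* is a probability vector on a list of $2^\ell$ candidates. At level zero it is a point mass. At level $\ell\ge1$, start from the equal mixture of the nodes built on the two halves of the list. Then, for each item $i$ of block $\ell$ in turn, update

$$
q_k\leftarrow q_k\bigl\{1+\eta_\ell\bigl(Z_{ki}-q(Z_{\cdot i})\bigr)\bigr\}. \tag{1}
$$

This preserves positivity and total mass. All nodes of a level use the same block. Update (1) is the classical replicator update; see Appendix A.

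At budget $B=2^\ell+j$, with $0\le j<2^\ell$, STAIR builds the level-$\ell$ nodes on the two lists

$$
(1,\dots,2^\ell)\quad\text{and}\quad(2^\ell+1,\dots,2^\ell+j,\;j+1,\dots,2^\ell). \tag{2}
$$

It chooses between them by a duel on block $\ell+1$, and draws $\widehat k$ from the winner. The two lists cover all $B$ candidates and coincide when $j=0$. The computation takes $O(nB)$ arithmetic operations.

### 3.2 Duel

The duel between $q$ and $q'$ is a fair coin if its block is empty. Otherwise let the block have $3h$ items, and put $\rho=\rho_{\ell+1}$. A *$q$-coin* consumes one unused item $i$ of the block and equals one with probability $q(Z_{\cdot i})$.

1. Let $X$ be a sum of $h$ $q$-coins, and $Y$ a sum of $h$ $q'$-coins.
2. Draw $I$ uniformly from $\{0,\dots,h-1\}$. Let $N$ be a sum of $I$ $q$-coins and $h-1-I$ $q'$-coins.
3. Draw independent exponentials $T_1,T_2,T_3$ with mean $\rho$, and $U$ uniform on $[0,1]$. Set $J=(N+U)/h+T_3$.
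4. Choose $q$ with probability
$$
\tfrac12\bigl(1+\mathbf 1\{X/h+T_1>J\}-\mathbf 1\{Y/h+T_2>J\}\bigr).
$$

### 3.3 Theoretical guarantees

All proofs are in Appendix B. The letters $c,C$ denote positive universal constants.

**Theorem 1 (Monotonicity at the optimal rate).** *For every $n$, every schedule and every environment, STAIR satisfies:*

*(a) $\theta(B+1)\ge\theta(B)$ for all $B\ge1$;*

*(b) $\theta^\star(B)-\theta(B)\le C/\sqrt{m_{\lceil\log_2B\rceil}}$ for all $B\ge2$.*

Two schedules are of particular interest. Given $B_{\max}\ge2$, let $L=\lceil\log_2B_{\max}\rceil$. Take $m_\ell=3\lfloor n/(3L)\rfloor$ for $\ell\le L$, and zero afterwards. Then

$$
\max_{B\le B_{\max}}\{\theta^\star(B)-\theta(B)\}\le C\sqrt{\frac{\log B_{\max}}n}. \tag{3}
$$

With no maximum budget, take $m_\ell=3\lfloor n/(12\ell\log^2(\ell+1))\rfloor$. This is a schedule because $\sum_\ell1/(\ell\log^2(\ell+1))<4$, and it gives

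$$
\theta^\star(B)-\theta(B)\le C\sqrt{\frac{\log B}n}\,\log\log(8B)\qquad\text{for all }B\ge2. \tag{4}
$$

If the relevant block is empty, (3) and (4) hold because regret is at most one.

Part (a) rests on the duel. Its gain is a squared distance, so its expected gain increases as the lists in (2) share fewer candidates. For part (b), adding the losses of the individual levels would cost an extra factor $\log B$. The proof shows that these losses do not accumulate.

The next result shows that (3) is optimal, and that argmax can fall below the no-search value by the same order.

**Proposition 1 (Two lower bounds).** *Let $r=\min\{1,\sqrt{\log B/n}\}$.*

*(a) For $B\ge64$ and any $n$, there is a binary-score environment in which every rule has regret at least $cr$.*

*(b) For $n,B\ge C$, there is a binary-score environment in which argmax has $\theta(B)\le\theta(1)-cr$.*

Replacing argmax by another function of the averages cannot give both safety and accuracy.

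**Theorem 2 (Average scores are insufficient).** *Fix $n\ge1$, $B\ge2$ and a score-only selector $g$.*

*(a) Suppose $\theta(B)\ge\theta(1)$ in every binary-score environment. If a candidate is always correct with probability $p$ and always wrong otherwise, then $\theta(B)\le2p$. Consequently, the worst-case regret is at least $1-(1+2\log B)/B$.*

*(b) Suppose $\theta(B)\ge\theta(1)$ in every environment. Then the symmetrization of $g$ over candidate orders is affine, and there is $\alpha\in[0,1]$ such that in every environment*
$$
\theta(B)=\theta(1)+\alpha\operatorname{Var}(\mu_1).
$$

The value $\alpha=1$ is already attained with two candidates and one item, by choosing the first with probability $(1+Z_{11}-Z_{21})/2$. Thus a score-only selector that is never harmful cannot benefit from further candidates or further items.

Monotonicity also lets a report made at one budget apply to all larger budgets.

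**Corollary 1 (Reporting beyond the observed budget).** *Divide $Kb$ candidates into $K$ groups of size $b\ge2$. Run STAIR on each group with the same development items. Let $\widehat Y$ be the average score of the $K$ returned artifacts on $M$ fresh items. With probability at least $1-\delta$, simultaneously for all $B\ge b$,*
$$
\theta(B)\ge\widehat Y-\sqrt{\frac{\log(2/\delta)}2}\Bigl(\frac1{\sqrt M}+\frac1{\sqrt K}\Bigr)-\frac C{\sqrt{m_{\lceil\log_2b\rceil}}}.
$$

## 4 Conclusion

For random search with bounded scores, overtuning in expectation can be eliminated without changing the minimax rate over a budget range. Doing so requires item-level scores. The guarantee concerns the curve $\theta$, so an individual run can still get worse with more budget. Our constants are conservative, and we make no empirical claims. Whether the $\log\log B$ factor in (4) is necessary remains open.

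Some symmetry among candidates is needed. Suppose candidate 2 may come from a worse distribution than candidate 1, and scores are independent nondegenerate coins. Every binary table then has positive probability, so any rule that ever chooses candidate 2 is harmful in some environment.

## References

[1] J. Zhang, Y. Xu, H. Sun, Z. Zhou, T. Cao, V. Aggarwal. Towards reliable LLM evaluation: Correcting the winner's curse in adaptive benchmarking. arXiv:2605.05973, 2026.

[2] A. Ng. Preventing "overfitting" of cross-validation data. *ICML*, 1997.

[3] G. Cawley, N. Talbot. On over-fitting in model selection and subsequent selection bias in performance evaluation. *JMLR*, 2010.

[4] L. Schneider, B. Bischl, M. Feurer. Overtuning in hyperparameter optimization. arXiv:2506.19540, 2025.

[5] A. Huang et al. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.

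[6] V. Sriraman, A. Block. Revisiting the (sub)optimality of best-of-N for inference-time alignment. arXiv:2603.05739, 2026.

[7] C. Gui, Y. Shao, L. Li, J. Guo, M. Wang. Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection. arXiv:2610.34375, 2026.

[8] Nonmonotone scaling of best-of-N under reward misalignment. arXiv:2612.37479, 2026.

[9] V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.

[10] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. *COLT*, 2022.

[11] J. Dodge, S. Gururangan, D. Card, R. Schwartz, N. Smith. Show your work: Improved reporting of experimental results. *EMNLP*, 2019.

[12] N. Lourie, K. Cho, H. He. Show your work with confidence: Confidence bands for tuning curves. *NAACL*, 2024.

[13] K. Schlag. Why imitate, and if so, how? *Journal of Economic Theory*, 1998.

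[14] T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.

[15] R. Freeman, D. Pennock, C. Podimata, J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.

[16] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[17] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[18] G. Székely, M. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 2013.

[19] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

## Appendix A. Related works

One line of work measures performance as a function of the tuning budget. Validation curves and their confidence bands are studied in [11, 12]. We take the fresh-data curve $\theta(B)$ and the selector formalism from [1]. Overtuning is documented in [2–4]. Proposed remedies include early stopping and choosing a lower-ranked candidate, without distribution-free monotonicity guarantees.

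The closest results concern best-of-$N$ selection with an imperfect reward. Huang et al. [5] and Sriraman and Block [6] regularize selection so that their regret guarantees do not deteriorate with $N$. Gui et al. [7] analyze particular error models, obtaining monotonicity for additive Gaussian errors and downturns for heavy tails. Reference [8] shows that, for a bounded true reward, a suitable coarsening of the proxy yields a monotone curve at least as good as best-of-$N$. These papers give each candidate one proxy score, which may be biased. We assume unbiased item scores with arbitrary shared-item dependence, and require one rule to be exactly monotone in every environment. By Theorem 2, no accurate rule of this kind can use the average score as its only proxy. The analogous question for increasing sample size was resolved in [9, 10]. There, additional observations become available at each step.

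Several ingredients of our construction are classical. That replicator-type rules improve expected payoff in every environment is central to [13, 14]. Update (1) is the weighted-score update of [15], and the logarithmic argument in Lemma 2 is the Prod analysis of [16]. Knockout trees are standard in noisy maximum finding [17]. The kernel in Lemma 3 is a Cramér, or energy, distance [18]. The effect of overlap on covariance is familiar from U-statistics [19]. The new steps are the duel that realizes this distance exactly, its use on overlapping trees, the regret analysis across levels, and Theorem 2.

## Appendix B. Proofs for Section 3

Lemmas 1 and 2 analyze one block of updates, and Lemma 3 analyzes the duel. They give Theorem 1(a). Lemma 4 gives Theorem 1(b). The last two subsections prove the negative results.

### B.1 One block of updates

Fix a nonempty block and drop its subscript. Condition on all artifacts, and on the items and execution randomness of earlier blocks. Let $q_0,\dots,q_m$ be the iterates of (1), and put $\gamma=e^{2\eta^2m}=e^{0.02}<1.03$. For any vector $f$,

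$$
\mathbb E[q_{t+1}(f)\mid q_t]=q_t(f)+\eta\operatorname{Cov}_{q_t}(f,\mu). \tag{5}
$$

If $f\ge0$ and $q_t(f)>0$, then, with $Z$ the next score vector,

$$
q_{t+1}(f)=q_t(f)(1+\eta X_f),\qquad X_f=\frac{q_t(fZ)}{q_t(f)}-q_t(Z)\in[-1,1]. \tag{6}
$$

**Lemma 1 (Drift and ratios).**

*(i) If $f$ is a nondecreasing function of $\mu$, then $q_t(f)$ is a submartingale.*

*(ii) Let $G\ge0$. Suppose $\mu_k\ge s$ on a set $H$ with $q_0(H)>0$, and $\mu_k\le s-G$ on a set $H'$. Then*
$$
\mathbb E\frac{q_m(H')}{q_m(H)}\le\gamma e^{-\beta G}\frac{q_0(H')}{q_0(H)}.
$$

*Proof.* In (i), the covariance in (5) is nonnegative. For (ii), assume $q_0(H')>0$ and put $\Delta=X_{H'}-X_H$. This is a difference of two weighted averages of scores, so $|\Delta|\le1$ and $\mathbb E[\Delta\mid q_t]\le-G$. One step multiplies the ratio by

$$
1+\frac{\eta\Delta}{1+\eta X_H}\le1+\eta\Delta+2\eta^2 .
$$

The conditional mean of this factor is at most $e^{2\eta^2-\eta G}$. Iterate $m$ times. ∎

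**Lemma 2 (Gain from a merge).** *Let $q_0$ be the equal mixture of two disjointly supported probability vectors whose values differ by $d$. Then*
$$
\Gamma:=\mathbb E\,q_m(\mu)-q_0(\mu)\ge\frac{d^2}{2(d+\rho)}.
$$

*Proof.* By Lemma 1(i), we may assume $d>0$. Let $p$ be the component with the larger value. Jensen's inequality gives $\sum_kp_k\log(q_{m,k}/q_{0,k})\le\log2$. Expand the left side using (1) and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Since $\mathbb E q_t(\mu)$ is nondecreasing, taking expectations gives

$$
\beta\{p(\mu)-\mathbb Eq_m(\mu)\}\le\log2+\eta^2m\le1 .
$$

Hence $\Gamma\ge d/2-1/\beta$. If $\beta d\ge6$, this suffices, because

$$
\frac d2-\frac{d^2}{2(d+\rho)}=\frac{d\rho}{2(d+\rho)}\ge\frac{2.4}\beta .
$$

Now suppose $\beta d<6$. Put $v=q_0(\mu)$ and

$$
a_t^+=q_t\bigl((\mu-v)_+\bigr),\qquad a_t^-=q_t\bigl((v-\mu)_+\bigr).
$$

Both start at the same number $a\ge d/4$. By Lemma 1(i), $a_t^+$ is a submartingale and $a_t^-$ is a supermartingale. Since $\Gamma=\mathbb Ea_m^+-\mathbb Ea_m^-$, we have $\mathbb Ea_t^-\ge a-\Gamma$ for all $t\le m$.

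Apply (6) with $(1+\eta X)^{-1}\le1-\eta X+2\eta^2$ and $(1+\eta X)^2\le1+2\eta X+\eta^2$. The signs of the two drifts give

$$
\mathbb E[1/a_t^+]\le\gamma/a,\qquad \mathbb E[(a_t^-)^2]\le\gamma a^2 .
$$

By Hölder's inequality with three equal exponents,

$$
(\mathbb Ea_t^-)^3\le\mathbb E[a_t^+a_t^-]\;\mathbb E[1/a_t^+]\;\mathbb E[(a_t^-)^2]\le\gamma^2a\,\mathbb E[a_t^+a_t^-].
$$

In $\operatorname{Var}_{q_t}(\mu)=\sum_{k<l}q_{t,k}q_{t,l}(\mu_k-\mu_l)^2$, keep only the pairs on opposite sides of $v$. This shows $\operatorname{Var}_{q_t}(\mu)\ge4a_t^+a_t^-$. If $\Gamma\le a/2$, then (5) yields

$$
\Gamma=\eta\sum_{t<m}\mathbb E\operatorname{Var}_{q_t}(\mu)\ge4\beta\,\frac{(a/2)^3}{\gamma^2a}\ge\frac{\beta a^2}3 .
$$

In either case, $\Gamma\ge\min\{d/8,\ \beta d^2/48\}=d^2/(2\rho)$. ∎

### B.2 The duel and monotonicity

For $x\in[0,1]$, let $F_x(t)=\mathbb P(\mathrm{Bin}(h,x)/h+T>t)$, where $T$ is an independent exponential with mean $\rho$. Define

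$$
\kappa(x,y)=\int_0^\infty\bigl(F_x(t)-F_y(t)\bigr)^2dt .
$$

**Lemma 3 (Exact gain of the duel).** *Condition as in Section B.1. If the two mixtures have values $x,y$, and $d=|x-y|$, then the winner has expected value $\frac12\{x+y+\kappa(x,y)\}$. Moreover,*
$$
d-2\rho\le\kappa(x,y)\le\frac{d^2}{d+\rho}.
$$

*Proof.* The coins use distinct fresh items, so they are independent Bernoulli variables with means $x$ or $y$. Let $N_i$ have the law of $N$ given $I=i$. Changing $h$ coins one at a time from mean $y$ to mean $x$ gives

$$
F_x(t)-F_y(t)=(x-y)\sum_{i=0}^{h-1}\mathbb P\Bigl(\frac{N_i}h+T\le t<\frac{N_i+1}h+T\Bigr)=(x-y)f_J(t),
$$

where $f_J$ is the density of $J$. The expected value of the winner is therefore

$$
\frac{x+y}2+\frac{x-y}2\int(F_x-F_y)f_J=\frac{x+y+\kappa(x,y)}2 .
$$

For the bounds, assume $x\ge y$. Couple the two binomials so that $X\ge Y$, and set $D=(X-Y)/h$, which has mean $d$. Let $f$ be the density of $T$. Then $F_x-F_y=\mathbb E[\mathbf 1_{(Y/h,X/h]}*f]$. The autocorrelation of $f$ is $e^{-|t|/\rho}/(2\rho)$, so

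$$
\|\mathbf 1_{(Y/h,X/h]}*f\|_2^2=D-\rho(1-e^{-D/\rho})\le\frac{D^2}{D+\rho}.
$$

Here we used $1-e^{-u}\ge u/(1+u)$. The function $u\mapsto u/\sqrt{u+\rho}$ is concave on $[0,\infty)$. Minkowski's and Jensen's inequalities now give $\sqrt\kappa\le d/\sqrt{d+\rho}$.

For the lower bound, $\Delta=F_x-F_y$ takes values in $[0,1]$ and has integral $d$. Thus

$$
d-\kappa=\int\Delta(1-\Delta)\le\int F_x(1-F_x)+\int F_y(1-F_y).
$$

Each integral on the right is half the mean absolute difference of two independent copies of a variable with variance at most $1/(4h)+\rho^2\le2\rho^2$. Each is therefore at most $\rho$. ∎

**Proof of Theorem 1(a).** Fix $\ell\ge0$. We show that $\theta$ is nondecreasing on $[2^\ell,2^{\ell+1}]$. If $m_{\ell+1}=0$, it is constant there, so assume otherwise.

For $0\le j\le2^\ell$, let $V$ and $V^{(j)}$ be the values of the two nodes in (2). Both have mean $\theta(2^\ell)$. By Lemma 3, the expected value after the duel is

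$$
t_j=\theta(2^\ell)+\tfrac12\mathbb E\,\kappa(V,V^{(j)}).
$$

For $j<2^\ell$, this equals $\theta(2^\ell+j)$.

Let $\mathcal S_j$ be generated by the items in blocks $1,\dots,\ell$, together with the artifacts and execution randomness of candidates $j+1,\dots,2^\ell$. The shared candidates occupy the same positions in both lists. Hence $V$ and $V^{(j)}$ are i.i.d. given $\mathcal S_j$. With $\phi(x)=F_x-F_0\in L^2$, it follows that

$$
\tfrac12\mathbb E\,\kappa(V,V^{(j)})=\mathbb E\|\phi(V)\|_2^2-\mathbb E\bigl\|\mathbb E[\phi(V)\mid\mathcal S_j]\bigr\|_2^2 .
$$

The sigma-fields $\mathcal S_j$ decrease with $j$, so conditional Jensen gives $t_0\le t_1\le\dots\le t_{2^\ell}$.

At $j=2^\ell$, the two nodes are the children of the level-$(\ell+1)$ node. Put $d=|V-V^{(2^\ell)}|$. Lemmas 3 and 2 give

$$
t_{2^\ell}\le\theta(2^\ell)+\mathbb E\frac{d^2}{2(d+\rho_{\ell+1})}\le\theta(2^{\ell+1}).\qquad∎
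$$

### B.3 Regret across levels

**Lemma 4 (Losses do not accumulate).** *If $L\ge1$ and $m_L>0$, then $\theta^\star(2^L)-\theta(2^L)\le C/\beta_L$.*

The proof separates two cases. While typical nodes put little mass on candidates close to the best, that mass grows geometrically, and its total effect on the best candidate is bounded. Once the mass is substantial, those candidates are good enough to replace the best.

*Proof.* Break ties in $\mu$ by independent uniform labels. Condition on the position, artifact and label of the best candidate, and call its mean $\mu^\star$. By symmetry of the tree, take its position to be 1. The other artifacts are then i.i.d. from a law $Q'$ supported on $\{\mu\le\mu^\star\}$. Call a node *ordinary* if it does not contain position 1.

Let $\mathcal F_\ell$ be generated by the items of blocks $1,\dots,\ell$. Let $\mathcal H_\ell$ also contain all artifacts and all execution randomness in those blocks. Given $\mathcal F_\ell$, the ordinary nodes of level $\ell$ are i.i.d.

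Fix $G>0$ with $\lambda:=\beta_LG\ge10$, and put $\varepsilon=e^{-\lambda}$. Since the schedule is nonincreasing, $e^{-\beta_\ell G}\le\varepsilon$ for all $\ell\le L$. Define

$$
H_i=\{k:\mu_k\ge\mu^\star-iG\},\qquad i=1,2,3,4 .
$$

For an ordinary node $q$ of level $\ell<L$, set

$$
u_\ell=\mathbb E[q(H_1)\mid\mathcal F_\ell],\qquad v_\ell=\mathbb E[q(H_2)\mid\mathcal F_\ell].
$$

Let $\sigma$ be the first $\ell<L$ with $v_\ell>1/10$, or $\infty$ if there is none.

*Step 1: propagation.* Suppose a level-$\ell$ node has mass $x>0$ on $\{\mu\ge t\}$. We claim that its ancestor $q$ at level $\ell+i$, where $i\ge1$, satisfies

$$
\mathbb E[q(\mu<t-G)\mid\mathcal H_\ell]\le(2\gamma)^i\varepsilon/x. \tag{7}
$$

Averaging at most doubles the reciprocal of the mass on $\{\mu\ge t\}$. By Lemma 1(ii) with gap zero, applied to this set and its complement, a block multiplies the expected reciprocal by at most $\gamma$. Use these facts for the first $i-1$ levels. At the last level, bound $q(\mu<t-G)$ by $q(\mu<t-G)/q(\mu\ge t)$ and apply Lemma 1(ii) with gap $G$. This proves (7).

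*Step 2: geometric growth before $\sigma$.* Suppose $u_0>0$, so that all $u_\ell$ are positive. Consider an ordinary node of level $\ell+1$, with mass $x^+$ on $H_1$. Let its children have masses $x,x'$ on $H_1$ and $w,w'$ on $H_2$. Apply Lemma 1(ii) with $H=H_1$, first to $H_2\setminus H_1$ and then to $H_2^c$. When $x+x'>0$, this gives

$$
\mathbb E[1/x^+\mid\mathcal H_\ell]\le\gamma\,\frac{w+w'+2\varepsilon}{x+x'}.
$$

Adopt the convention $0/0=0$. Conditional independence of the children and $w,w'\le1$ give

$$
\mathbb E\Bigl[\frac{(x+x')^2}{x^+}\Bigm|\mathcal F_\ell\Bigr]\le2\gamma u_\ell(1+v_\ell+2\varepsilon).
$$

By Cauchy–Schwarz given $\mathcal F_{\ell+1}$,

$$
(2u_\ell)^2\le u_{\ell+1}\,\mathbb E\Bigl[\frac{(x+x')^2}{x^+}\Bigm|\mathcal F_{\ell+1}\Bigr].
$$

Combining the last two displays, on $\{\sigma>\ell\}$ we obtain

$$
\mathbb E[1/u_{\ell+1}\mid\mathcal F_\ell]\le\frac{\gamma(1+v_\ell+2\varepsilon)}{2u_\ell}\le\frac{0.57}{u_\ell}. \tag{8}
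$$

*Step 3: the best candidate keeps its weight before $\sigma$.* Let $q^\ell$ be the level-$\ell$ node containing position 1. Put

$$
R_\ell=\frac{q^\ell(H_1\setminus\{1\})}{q^\ell_1},\qquad D_\ell=\frac{q^\ell(H_1^c)}{q^\ell_1},\qquad s_\ell=\frac1{q^\ell_1}=1+R_\ell+D_\ell .
$$

Let $\mathcal G_\ell$ be generated by $\mathcal F_\ell$, the first $2^\ell$ artifacts, and their execution randomness in blocks $1,\dots,\ell$. Given $\mathcal G_\ell$, the sibling of $q^\ell$ has expected mass $u_\ell$ on $H_1$. Lemma 1(ii) with $H=\{1\}$ gives

$$
\mathbb E[R_{\ell+1}\mid\mathcal G_\ell]\le\gamma(R_\ell+u_\ell s_\ell),\qquad
\mathbb E[D_{\ell+1}\mid\mathcal G_\ell]\le\gamma\varepsilon(D_\ell+s_\ell). \tag{9}
$$

Set $Y_\ell=R_\ell/u_\ell$ and $\Phi_\ell=\sqrt{Y_\ell}+\sqrt{D_\ell}$. If $u_0=0$, then every $R_\ell$ vanishes and we set $Y_\ell=0$. On $\{\sigma>\ell\}$ we have $u_\ell\le1/10$, so $s_\ell\le1+D_\ell+Y_\ell/10$.

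The variable $u_{\ell+1}$ depends only on items, so (8) also holds given $\mathcal G_\ell$. On $\{\sigma>\ell\}$, Cauchy–Schwarz with (8) and (9) yields

$$
\begin{aligned}
\mathbb E[\sqrt{Y_{\ell+1}}\mid\mathcal G_\ell]&\le\sqrt{0.57\gamma\,(1.1Y_\ell+D_\ell+1)}\le0.81(\Phi_\ell+1),\\
\mathbb E[\sqrt{D_{\ell+1}}\mid\mathcal G_\ell]&\le\sqrt{\gamma\varepsilon\,(0.1Y_\ell+2D_\ell+1)}\le0.01(\Phi_\ell+1).
\end{aligned}
$$

Since $\Phi_0=0$, induction gives $\mathbb E[\Phi_\ell;\sigma\ge\ell]\le0.82/0.18<5$. Also $\sqrt{s_\ell}\le1+\Phi_\ell$, because $u_\ell\le1$. Thus

$$
\mathbb E[\sqrt{s_\ell}\,;\,\sigma\ge\ell]\le6\qquad(0\le\ell<L). \tag{10}
$$

*Step 4: the two cases.* Let $z(G)=q^L(H_4^c)$, and put

$$
j=\lceil\lambda/2\rceil,\qquad \ell_0=\max\{L-j,0\},\qquad \zeta=(2\gamma)^j\varepsilon\le e^{1-\lambda/2}.
$$

On $\{\sigma\ge\ell_0\}$, apply (7) to $q^{\ell_0}$ with $t=\mu^\star$. Together with (10), this gives

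$$
\mathbb E[z(G);\sigma\ge\ell_0]\le\mathbb E[\min\{1,\zeta s_{\ell_0}\};\sigma\ge\ell_0]\le6\sqrt\zeta .
$$

Now fix $\ell<\ell_0$, so that $\ell+j\le L-1$. Condition on $\mathcal F_\ell$ on the event $\{\sigma=\ell\}$. Since $v_\ell>1/10$, the ordinary level-$\ell$ nodes independently have mass at least $1/20$ on $H_2$ with probability at least $1/20$. An ordinary node of level $\ell+j$ has $2^j$ descendants of level $\ell$. By (7), its expected mass outside $H_3$ is at most

$$
\tau:=e^{-2^j/20}+20\zeta .
$$

Averaging preserves this bound, and so does updating, by Lemma 1(i). It therefore holds for the ordinary child of the root. By Markov's inequality, this child has mass at least $1/2$ on $H_3$, except with probability $2\tau$. One more use of (7) gives $\mathbb E[z(G)\mid\mathcal F_\ell]\le2\tau+4\gamma\varepsilon$.

Adding the cases,

$$
\mathbb Ez(G)\le6\sqrt\zeta+2\tau+4\gamma\varepsilon\le Ce^{-\beta_LG/4}.
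$$

After increasing $C$, the final bound also holds when $\beta_LG<10$. Since $\mu^\star-q^L(\mu)=4\int_0^\infty z(G)\,dG$, integration proves the lemma. ∎

**Proof of Theorem 1(b).** Lemma 4 covers powers of two. Otherwise write $B=2^\ell+j$ with $\ell\ge1$ and $0<j<2^\ell$. One of the lists in (2) contains the best candidate. Hence $\max_{k\le B}\mu_k-\max\{V,V^{(j)}\}$ is at most the sum of the two nodes' nonnegative shortfalls from their own best candidates. By Lemma 3, the duel loses at most $\rho_{\ell+1}$ in expectation relative to $\max\{V,V^{(j)}\}$. The regret is thus at most $2C/\beta_\ell+\rho_{\ell+1}$, which is $O(m_{\ell+1}^{-1/2})$. ∎

**Proof of Corollary 1.** Apply Hoeffding's inequality over the $M$ fresh items. With probability at least $1-\delta/2$, $\widehat Y$ exceeds the average mean of the returned artifacts by at most $\sqrt{\log(2/\delta)/(2M)}$. That average is at most the average of the $K$ group maxima, which are i.i.d. with mean $\theta^\star(b)$. Apply Hoeffding's inequality to these maxima. Then use Theorem 1(b) at budget $b$, and Theorem 1(a) for $B\ge b$. ∎

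### B.4 Score-only selectors

**Proof of Theorem 2(a).** Take two artifact types, with probabilities $p$ and $1-p$. An item is a pair in $\{0,1\}^2$ giving their scores. Let $\varphi(s,t)$ be the probability of deploying type 1 when the two types have total scores $s$ and $t$, averaged over the types of the $B$ candidates. Then

$$
\theta(B)-\theta(1)=(\mathbb E_P\varphi-p)(P_{10}-P_{01}).
$$

This is nonnegative for every $P$. By continuity, $\mathbb E_P\varphi=p$ whenever $P$ has full support and $P_{10}=P_{01}$.

Define a linear functional on polynomials by $\Lambda(x^sy^t)=\varphi(s,t)-p$ for $0\le s,t\le n$. By homogeneity,

$$
\Lambda\bigl((a_0+a_1(x+y)+a_2xy)^n\bigr)=0\qquad\text{for all }a_0,a_1,a_2>0 .
$$

Comparing coefficients gives $\Lambda((x+y)^i(xy)^j)=0$ whenever $i+j\le n$. The symmetric polynomial $x^n+y^n$ is a linear combination of these. Hence $\varphi(n,0)+\varphi(0,n)=2p$.

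In the stated environment, $\theta(B)=\varphi(n,0)\le2p$, while $\theta^\star(B)=1-(1-p)^B$. Take $p=(\log B)/B$. ∎

**Proof of Theorem 2(b).** Replace $g$ by its symmetrization, which has the same curve. Take $B$ artifact types with probabilities $Q_1,\dots,Q_B$. An item is a vector of their scores, drawn from a finite set $\mathcal X\subset[0,1]^B$ containing $\{0,1\}^B$. Let its law $P$ have full support on $\mathcal X$ and mean $o=(1/2,\dots,1/2)$. Such laws exist for every such $\mathcal X$.

Let $\pi_1(P,Q)$ be the probability of deploying type 1. Moving a small mass $t$ between the points $0$ and $e_1$ changes the mean to $o\pm te_1$. In the perturbed environment, $\theta(B)-\theta(1)=\pm t(\pi_1-Q_1)$. Letting $t\downarrow0$ with both signs gives $\pi_1(P,Q)=Q_1$.

As homogeneous polynomials in $Q$, we therefore have $\pi_1=Q_1(\sum_jQ_j)^{B-1}$. Comparing the coefficients of $Q_1\cdots Q_B$ gives

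$$
\mathbb E_P\,g_1(\overline W)=1/B,
$$

where $\overline W$ is the average of the $n$ item vectors.

Define $f(y)=g_1(o+y)-1/B$ on $\mathcal K=[-1/2,1/2]^B$. The map

$$
\nu\mapsto\int f\Bigl(\frac{y_1+\dots+y_n}n\Bigr)\,d\nu^{\otimes n}
$$

is a homogeneous polynomial on the space of signed measures on $\mathcal X-o$ with $\int y\,d\nu=0$. It vanishes on the nonempty open cone of strictly positive measures in that space, so it vanishes identically. Since $\mathcal X$ was arbitrary, polarization gives

$$
\int f\Bigl(\frac{y_1+\dots+y_n}n\Bigr)\,d\nu_1(y_1)\cdots d\nu_n(y_n)=0 \tag{11}
$$

for all finitely supported signed measures $\nu_i$ on $\mathcal K$ with zero first moment.

Take $\nu_1=\delta_y-\sum_j2y_j\delta_{e_j/2}$, where $y_j$ is the $j$th coordinate of $y$, and take all other $\nu_i=\delta_0$. Then (11) shows that $f$ agrees on $\mathcal K/n$ with a linear function $f_0$. Linear functions satisfy (11), so $\tilde f=f-f_0$ does too. Now take every $\nu_i=\delta_y-2\delta_{y/2}$. This gives

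$$
\sum_{j=0}^n\binom nj(-2)^j\,\tilde f\Bigl(\bigl(1-\tfrac j{2n}\bigr)y\Bigr)=0 .
$$

Thus, if $\tilde f$ vanishes on $t\mathcal K$, it vanishes on $\min\{1,\,t/(1-\frac1{2n})\}\,\mathcal K$. Iterating from $t=1/n$ shows that $\tilde f\equiv0$, so $g$ is affine.

Symmetry and $\sum_kg_k=1$ force $g_k(s)=1/B+a(s_k-\bar s)$, where $\bar s$ is the average coordinate. Nonnegativity at $s=(0,1,\dots,1)$ gives $a\le1/(B-1)$. Finally,

$$
\theta(B)=\mathbb E\mu_1+a\,\mathbb E\sum_k\mu_k(\mu_k-\bar\mu)=\theta(1)+a(B-1)\operatorname{Var}(\mu_1).
$$

The hypothesis forces $a\ge0$. Set $\alpha=a(B-1)$. ∎

### B.5 Lower bounds

**Proof of Proposition 1.** Suppose one candidate's $n$ scores are independent coins, independent of all other scores. Let $\mathbb P_t$ denote the law when these coins have mean $1/2+t$. For any event $E$, Cauchy–Schwarz gives

$$
\mathbb P_t(E)^2\le(1+4t^2)^n\,\mathbb P_0(E). \tag{12}
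$$

(a) Let $d=\min\{1/2,\sqrt{\log B/(8n)}\}$. A candidate is *good*, with mean $1/2+d$, with probability $1/B$. Otherwise it has mean $1/2$. Given the means, all scores are independent coins.

Let $p_k$ be the probability of selecting $k$ given that $k$ is not good. Then $\sum_kp_k\le B/(B-1)\le2$. By (12), the probability of selecting a good candidate is at most

$$
\frac1B\sum_k\sqrt{p_k\sqrt B}\le\sqrt2\,B^{-1/4}\le\frac12 .
$$

A good candidate exists with probability at least $1-1/e$. The regret is therefore at least $d/8$.

(b) Let $d=\min\{1/6,\sqrt{\log B/(72n)}\}$. For large enough $n$ and $B$, we have $nd^2\ge1$. With probability $1/2$, a candidate is a copy of one fixed artifact whose binary score is determined by the item and has mean $1/2+d$. Otherwise its scores are independent fair coins. Thus $\theta(1)=1/2+d/2$.

By Hoeffding's inequality, the fixed artifact reaches average score $1/2+2d$ with probability at most $e^{-2}$. Coins with mean $1/2+3d$ reach it with probability at least $1-e^{-2}$. By (12), fair coins reach it with probability at least $B^{-1/2}/2$. So the probability that no fair-coin candidate reaches it is at most $e^{-\sqrt B/4}$.

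Argmax therefore deploys the fixed artifact with probability at most $e^{-2}+e^{-\sqrt B/4}\le1/4$. It follows that $\theta(B)\le1/2+d/4=\theta(1)-d/4$. ∎
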